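\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\px}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\amin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{E_{\rm cyc}}
\newcommand{\Er}{E_{\rm ran}}
\newcommand{\Ea}{E_{\rm av}}

\title{Rigidity of Prox-Convex Functions and the Exact Error of Splitting Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what splitting proximal point algorithms achieve on a sum of $N$ Lipschitz prox-convex functions that are not convex. We first prove that prox-convexity is rigid. On a convex set, a prox-convex value $\alpha\neq1$ forces the proximity operator to be the projection onto the minimizers. On any closed set, prox-convexity along vanishing stepsizes holds only for restrictions of convex functions. The stepsize $\beta$ must therefore stay away from zero. For $\alpha=1$ and Lipschitz constant $L$, we compute the exact worst-case error of the cyclic order, which is asymptotic to $2N^2\beta L^2/\pi^2$, and that of the best order, which is $(N-1)^2\beta L^2/(2N)$ and is attained by random sampling without immediate repetitions. On convex sets, an averaged variant has error $(N-1)\beta L^2/4$. All three constants are sharp already for convex components. For prox-convex components, improving either of the last two by any algorithm is NP-hard.
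\end{abstract}

\section{Introduction}

A notion of generalized convexity is useful in optimization when it covers new functions and still allows global minimization. For problems given as sums, these two demands pull in opposite directions, since few such notions survive addition.

Prox-convexity was introduced by Grad and Lara \cite{GL}. It requires the proximity operator with stepsize $\beta$ to satisfy, on a closed set $K\subseteq\R^n$, the variational inequality of the convex case up to a factor $\alpha$, called the prox-convex value. This is enough for the proximal point algorithm to find a global minimizer of one such function. We are concerned with the problem
\begin{equation}\label{main}
 f^*:=\min_{x\in K} f(x),\qquad f:=\sum_{i=1}^N f_i,
\end{equation}
where $N\ge2$ and every $f_i:K\to\R$ is $L$-Lipschitz and prox-convex.

For convex components, \eqref{main} can be solved by applying the proximity operators of the $f_i$ one at a time, in cyclic or random order, with vanishing stepsizes \cite{Bacak,Bertsekas}. De Brito, Lara and Thang \cite{BLT} carried both convergence theorems over to prox-convex components. Their proofs use prox-convexity at every stepsize of a sequence $\beta_k\to0$, whereas the examples in \cite{GL} have it at one fixed stepsize. This raises two questions. Which functions are prox-convex for given parameters? And what do the splitting methods achieve when the components really are nonconvex?

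The answer to the first question is a rigidity phenomenon. If $K$ is convex and $\alpha\ne1$, a single proximal step minimizes the function (Theorem~\ref{th:rigid}). The same holds on connected sets of Hausdorff dimension less than two, and it fails in dimension two. On an arbitrary closed set, a Lipschitz function that is prox-convex along $\beta_k\to0$ is the restriction of a convex function, and it is constant if $\alpha\neq1$ (Theorem~\ref{th:vanish}). Nonconvex components thus force the stepsize to stay away from zero, and some error remains.

To answer the second question, we compute this error. Put $\tau=\beta/\alpha$, $c_N=1/(1-\cos(\pi/N))$ and
\begin{equation}\label{constants}
 \Ec=\max_{0\le t\le1}\Big(c_Nt-\frac N2t^2\Big),\qquad
 \Er=\frac{(N-1)^2}{2N},\qquad \Ea=\frac{N-1}{4}.
\end{equation}
We prove that $\inf_kf(x_k)-f^*\le E\tau L^2$, with $E$ as follows.
\begin{center}
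\begin{tabular}{|l|c|c|c|c|c|}
\hline
Method & $K$ & $E$ & $N=3$ & $N=10$ & $N\to\infty$\\ \hline
Cyclic order & closed & $\Ec$ & $2/3$ & $15.43$ & $2N^2/\pi^2$\\
Random order & closed & $\Er$ & $2/3$ & $4.05$ & $N/2$\\
Averaged & convex & $\Ea$ & $1/2$ & $2.25$ & $N/4$\\ \hline
\end{tabular}
\end{center}
For $\alpha=1$ the three constants are exact, even for convex components. No order of proximal steps improves on $\Er$, and no use of convex combinations improves on $\Ea$ (Theorem~\ref{th:sharp}). In the convex case one can remove the error by extrapolating, as the Douglas--Rachford method does \cite{LM}. In the prox-convex case one cannot: any fixed improvement on $\Er$, or on $\Ea$ for convex $K$, is NP-hard and needs exponentially many local queries (Theorem~\ref{th:hard}).

Regarding earlier work, on the whole space a nonexpansive proximity operator is known to force convexity \cite{LWY} (see also \cite{GN}). This does not cover prox-convexity, which tests the operator only at points of $K$. With a constant stepsize, \cite[Propositions 3.1 and 3.2]{BLT} give the errors $N(N+1)\beta L^2$ and $2N\beta L^2$ for the permuted and random orders. In the convex case, the orders of magnitude $N^2$ and $N$ go back to \cite{NB,Bertsekas}, and the bound $N\beta L^2/2$ is known for independent sampling \cite{AD,CC} and for the proximal average \cite{Yu}. Recent papers treat the last iterate \cite{CD,CC,VFA} and the bias of averaging for smooth strongly convex components \cite{Wang}. We have not found the constants \eqref{constants} in the literature, even for convex functions.

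Section~\ref{sec:02} collects the definitions and a geometric inequality. Section~\ref{sec:03} proves the rigidity results. Section~\ref{sec:04} analyzes the three methods, Section~\ref{sec:05} constructs the worst-case instances, and Section~\ref{sec:06} lists what remains open.

\section{Preliminaries and Basic Definitions}\label{sec:02}

Throughout, $K\subseteq\R^n$ is nonempty and closed, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(x,\delta)$ is a closed ball and $\mathcal H^2$ is the two-dimensional Hausdorff measure. For $h:K\to\R$ and $\beta>0$ we write
\[
 \px_{\beta h}(K,z)=\amin_{x\in K}\Big\{\beta h(x)+\frac12\|x-z\|^2\Big\},
\]
and we omit $K$ when $K=\R^n$. The next definition is that of \cite{GL} and \cite[Definition 2.1]{BLT}, with both parameters displayed.

\begin{definition}
Let $\beta,\alpha>0$ and $\tau=\beta/\alpha$. A function $h:K\to\R$ is \emph{$(\beta,\alpha)$-prox-convex} on $K$ if, for every $z\in K$, the set $\px_{\beta h}(K,z)$ is nonempty and each of its points $p$ satisfies
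\begin{equation}\label{pc}
 \tau\,(h(p)-h(x))\le\langle p-z,x-p\rangle,\quad\forall~x\in K.
\end{equation}
\end{definition}

Finite convex functions on $\R^n$ are $(\beta,1)$-prox-convex for every $\beta$. For a prox-convex $h$, the set $\px_{\beta h}(K,z)$ is a single point $Pz$, and $P:K\to K$ is firmly nonexpansive \cite[Proposition 3.3]{GL}:
\begin{equation}\label{fne}
 \|Pz-Pz'\|^2+\|(z-Pz)-(z'-Pz')\|^2\le\|z-z'\|^2 .
\end{equation}
Inequality \eqref{pc} can be rewritten as
\begin{equation}\label{three}
 2\tau\,(h(Pz)-h(x))\le\|z-x\|^2-\|Pz-x\|^2-\|Pz-z\|^2 .
\end{equation}
The choice $x=z$ gives
\begin{equation}\label{descent}
 \|Pz-z\|^2\le\tau\,(h(z)-h(Pz)),
\end{equation}
so $\|Pz-z\|\le\tau L$ when $h$ is $L$-Lipschitz. Summing \eqref{three} along an orbit shows that $h(P^mz)$ decreases to $\inf_Kh$.

We will also need an inequality on polygons due to L\"uk\H{o} \cite{Luko}. We include a proof of the form used here.

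\begin{lemma}\label{le:polygon}
Let $y_1,\dots,y_N\in\R^n$, with indices modulo $N$, and let $s^2=\frac1N\sum_i\|y_{i+1}-y_i\|^2$. Then $\frac1N\sum_{i,j}\|y_i-y_j\|\le c_Ns$, with equality for a regular polygon.
\end{lemma}

\begin{proof}
Let $\theta=\pi/N$. We claim that
\[
 |\sin(jl\theta)|\sin\theta\le\sin(j\theta)\sin(l\theta),\qquad 1\le j,l\le N-1 .
\]
By symmetry we may assume $j,l\le N/2$. Put $S(t)=\sin\min\{t,\pi/2\}$. Since $t\cot t$ decreases to $0$ on $(0,\pi/2]$, the function $a\mapsto\log S(\theta e^a)$ is concave. Hence $S(jl\theta)S(\theta)\le S(j\theta)S(l\theta)$, and the claim follows from $|\sin|\le S$.

In terms of the discrete Fourier coefficients $\hat y_j$, the claim gives
\[
 \frac1N\sum_i\|y_{i+l}-y_i\|^2=4\sum_{j=1}^{N-1}\sin^2(jl\theta)\|\hat y_j\|^2\le\frac{\sin^2(l\theta)}{\sin^2\theta}\,s^2 .
\]
Thus the mean of $\|y_{i+l}-y_i\|$ over $i$ is at most $s\sin(l\theta)/\sin\theta$, which is its value for a regular polygon. Finally, $\sum_{l=1}^{N-1}\sin(l\theta)=\cot(\theta/2)=c_N\sin\theta$.
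\end{proof}

\section{Rigidity of Prox-Convex Functions}\label{sec:03}

\subsection{The Prox-Convex Value}

The point $Pz$ is a proximal point for the stepsize $\beta$ by definition, and for the stepsize $\tau$ by \eqref{pc}. We compare these two facts.

\begin{proposition}\label{pr:two}
Let $h$ be $(\beta,\alpha)$-prox-convex on $K$, let $z,z'\in K$, and put $p=Pz$, $p'=Pz'$. Then
\begin{equation}\label{two}
 |\beta-\tau|\,|h(p')-h(p)|\le\langle z'-z,p'-p\rangle-\frac12\|p'-p\|^2\le\frac12\|z'-z\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $D=h(p')-h(p)$, $a=\langle z-p,p'-p\rangle$, $b=\langle z'-p',p'-p\rangle$ and $c=\frac12\|p'-p\|^2$. Inequality \eqref{pc} at $z$ and at $z'$ gives $a\le\tau D\le b$. Comparing $p$ with $p'$ in the two proximal subproblems gives $a-c\le\beta D\le b+c$. Hence
\[
 |\beta D-\tau D|\le b-a+c=\langle z'-z,p'-p\rangle-c .
\]
The second inequality in \eqref{two} is Young's inequality.
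\end{proof}

\begin{theorem}\label{th:rigid}
Let $h$ be $(\beta,\alpha)$-prox-convex on $K$ with $\alpha\ne1$.
\begin{itemize}
\item[$(a)$] Suppose that $K$ is convex, or that $K$ is connected and $\mathcal H^2(K)=0$. Then $h$ attains its minimum, and $Pz$ is the point of $\amin_Kh$ nearest to $z$, for every $z\in K$.
\item[$(b)$] For arbitrary $K$ and every $z\in K$,
\[
 \|P^2z-Pz\|\le\frac{2}{1+2|\alpha-1|}\,\|Pz-z\| .
\]
In particular, $(P^mz)$ converges linearly if $|\alpha-1|>1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ By \eqref{two}, the function $\phi=h\circ P$ satisfies $|\phi(z')-\phi(z)|\le C\|z'-z\|^2$ with $C=1/(2|\beta-\tau|)$. If $K$ is convex, dividing $[z,z']$ into $m$ equal parts replaces $C$ by $C/m$, so $\phi$ is constant. In the other case, $\phi$ maps sets of diameter $\delta$ to sets of diameter at most $C\delta^2$. Then $\phi(K)$ is an interval of Lebesgue measure zero, and $\phi$ is again constant.

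Since $\phi\le h$ by \eqref{descent}, the constant is $\min_Kh$. So $Pz$ is a minimizer, and the proximal subproblem shows that it is the nearest one.

$(b)$ Take $z'=p$ in \eqref{two}. By \eqref{descent}, the left-hand side is at least $|\alpha-1|\,\|p'-p\|^2$. Therefore $(|\alpha-1|+\frac12)\|p'-p\|^2\le\|p-z\|\,\|p'-p\|$.
\end{proof}

For instance, a strongly quasiconvex function with prox-convex value $1/2$, as in \cite[Lemma 2.2]{BLT}, has a constant proximity operator on $K$. The next example shows that the dimension two in $(a)$ and the bound $1/2$ in $(b)$ are both sharp. Its mechanism is that of Whitney's function which is not constant on an arc of critical points \cite{Whitney}.

\begin{example}
By Assouad's theorem \cite{Assouad}, the circle with the square root of its metric has a bi-Lipschitz embedding in a Euclidean space. That is, for some $d$ and $C$ there is a map $\gamma:\R\to\R^d$ with
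\[
 \dist(s-t,\mathbb Z)\le\|\gamma(s)-\gamma(t)\|^2\le C\dist(s-t,\mathbb Z).
\]
Its graph $K$ is closed and connected, and has Hausdorff dimension two. Let $|\alpha-1|<1/2$ and $h(t,\gamma(t))=t/\tau$. For $z=(t,\gamma(t))$, $p=(t-1,\gamma(t))$ and $x=(t-1+u,\gamma(t+u))$, we have
\begin{align*}
 \beta(h(x)-h(p))+\frac{\|x-z\|^2-\|p-z\|^2}{2}
 &\ge(\alpha-1)u+\frac{u^2+\dist(u,\mathbb Z)}{2}\\
 &\ge\Big(\frac12-|\alpha-1|\Big)|u| .
\end{align*}
Thus $p$ is the only proximal point, and \eqref{pc} holds with equality. So $h$ is $(\beta,\alpha)$-prox-convex, although $P$ is a translation and $h$ has no minimizer.
\end{example}

\subsection{The Stepsize}

\begin{proposition}\label{pr:minorant}
Let $h$ be $L$-Lipschitz and $(\beta,\alpha)$-prox-convex on $K$. Then
\begin{equation}\label{minorant}
 g(x)=\sup_{z\in K}\Big\{h(Pz)+\frac1\tau\langle z-Pz,x-Pz\rangle\Big\}
\end{equation}
is convex and $L$-Lipschitz on $\R^n$, and $g\le h\le g+\tau L^2/4$ on $K$.
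\end{proposition}

\begin{proof}
The affine functions in \eqref{minorant} are $L$-Lipschitz, and they lie below $h$ on $K$ by \eqref{pc}. For $z\in K$ and $d=\|z-Pz\|$,
\[
 h(z)-g(z)\le h(z)-h(Pz)-d^2/\tau\le Ld-d^2/\tau\le\tau L^2/4 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:vanish}
Let $h$ be $L$-Lipschitz and $(\beta_k,\alpha)$-prox-convex on $K$ for a sequence $\beta_k\to0$. Let $P_k$ be the corresponding operators and $\tau_k=\beta_k/\alpha$. Then there is a convex $L$-Lipschitz function $g:\R^n\to\R$ such that $h=g$ and $P_k=\px_{\tau_kg}$ on $K$ for all $k$. If $\alpha\ne1$, then $h$ is constant.
\end{theorem}

\begin{proof}
Let $g_k$ be the function \eqref{minorant} for $\beta_k$, and let $g=\sup_kg_k$. By Proposition~\ref{pr:minorant}, $g$ is convex and $L$-Lipschitz, and $g=h$ on $K$. For $z\in K$, the affine function in \eqref{minorant} lies below $g$ and touches it at $P_kz$. Hence $z-P_kz\in\tau_k\partial g(P_kz)$, that is, $P_kz=\px_{\tau_kg}(z)$.

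Now let $\alpha\ne1$. Fix $k$ and $z\in K$, and put $C=1/(2|\beta_k-\tau_k|)$. Take $l$ with $C\tau_l<1$ and let $z_m=P_l^mz$. We apply \eqref{two} for $P_k$ along this orbit of $P_l$, and then \eqref{descent} for both operators:
\[
 h(P_kz)\le h(P_kz_m)+C\sum_{j<m}\|z_{j+1}-z_j\|^2\le(1-C\tau_l)\,h(z_m)+C\tau_l\,h(z).
\]
As $m\to\infty$ we have $h(z_m)\to\inf_Kh$, so this infimum is finite. Letting $l\to\infty$ then gives $h(P_kz)=\inf_Kh$. Therefore $h(z)\le\inf_Kh+\tau_kL^2$ for every $k$, and $h$ is constant.
\end{proof}

\begin{remark}
The proofs of \cite[Theorems 3.1 and 3.3]{BLT} use \eqref{pc} at every $\beta_k$. By Theorem~\ref{th:vanish}, once the iterates covered by those proofs lie in $K$, they are the iterates of the methods of \cite{Bacak,Bertsekas} for convex functions on $\R^n$.

In particular, $h(t)=-t^2-t$ on $[0,2]$, which enters the experiments of \cite{BLT}, is not $(\beta,1)$-prox-convex for all $\beta>0$, contrary to \cite[Example 2.1]{BLT}. It is so exactly when $\beta\ge2/3$. Indeed, $0$ is never a proximal point, and \eqref{pc} excludes interior points because $h$ is strictly concave. So $P\equiv2$, and \eqref{pc} reads $\beta(3+x)\ge2-z$ for $x\in[0,2)$ and $z\in[0,2]$. Conversely, for $\beta\ge2/3$ the proximal objective is decreasing on $[0,2]$.
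\end{remark}

\section{Splitting Proximal Point Algorithms}\label{sec:04}

We now keep the stepsize fixed. In this section, $f_1,\dots,f_N$ are $L$-Lipschitz and $(\beta,\alpha)$-prox-convex on $K$, with proximity operators $P_1,\dots,P_N$. We assume that \eqref{main} has a solution $x^*$. The initial point is $x_0\in K$, and we write $R_k=\|x_k-x^*\|$ and $R=R_0$.

\subsection{Cyclic Order Version}

\paragraph{Method 1 (Cyclic version).} For $k\ge0$ and $i=1,\dots,N$, set
\[
 x_{kN+i}=P_ix_{kN+i-1}.
\]

The iterates are not assumed to be bounded. We first check that the cycles close up.

\begin{proposition}\label{pr:close}
In Method 1, $u_m:=x_{m+N}-x_m\to0$.
\end{proposition}

\begin{proof}
The same operator is applied to $x_m$ and to $x_{m+N}$, so \eqref{fne} gives $\|u_{m+1}\|^2+\|u_{m+1}-u_m\|^2\le\|u_m\|^2$. Hence $\|u_m\|$ has a limit $\delta$, and $u_{m+1}-u_m\to0$.

Put $F_k=\sum_if_i(x_{kN+i})$. Apply \eqref{pc} with $p=x_{kN+i}$ and $x=x_{(k-1)N+i}$, and sum over $i$. Since the steps are bounded,
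\[
 \tau(F_k-F_{k-1})\le-\sum_{i=1}^N\langle x_{kN+i}-x_{kN+i-1},u_{(k-1)N+i}\rangle=-\|u_{kN}\|^2+o(1).
\]
On the other hand, $F_k\ge f(x_{kN})-N^2\tau L^2\ge f^*-N^2\tau L^2$. Thus $\delta=0$.
\end{proof}

\begin{theorem}\label{th:cyc}
Method 1 satisfies $\liminf_mf(x_m)\le f^*+\Ec\,\tau L^2$.
\end{theorem}

\begin{proof}
Fix $k$ and put $y_i=x_{kN+i}$ for $0\le i\le N$. Define $t\in[0,1]$ by $\frac1N\sum_{i=1}^N\|y_i-y_{i-1}\|^2=(t\tau L)^2$. Summing \eqref{three} over the cycle gives
\[
 F_k-f^*\le\frac{R_{kN}^2-R_{(k+1)N}^2}{2\tau}-\frac N2t^2\tau L^2 .
\]
The sides of the closed polygon $y_1,\dots,y_N$ are the steps of the cycle, except that $y_1-y_0$ is replaced by $y_1-y_0-u_{kN}$. Their quadratic mean is thus at most $t\tau L+\|u_{kN}\|$. By Lipschitz continuity and Lemma~\ref{le:polygon},
\[
 \frac1N\sum_{j=1}^Nf(y_j)\le F_k+\frac LN\sum_{i,j=1}^N\|y_i-y_j\|\le F_k+c_Nt\tau L^2+c_NL\|u_{kN}\| .
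\]
Adding the two estimates, we obtain
\[
 \frac1N\sum_{j=1}^Nf(x_{kN+j})-f^*\le\Ec\,\tau L^2+\frac{R_{kN}^2-R_{(k+1)N}^2}{2\tau}+c_NL\|u_{kN}\| .
\]
It remains to average over $k$ and use Proposition~\ref{pr:close}.
\end{proof}

\subsection{Random Order Version}

\paragraph{Method 2 (Non-repeating version).} Choose any index $i_1$. For $k\ge1$, set
\[
 x_k=P_{i_k}x_{k-1},
\]
and draw $i_{k+1}$ uniformly from $\{1,\dots,N\}\setminus\{i_k\}$, given the past.

\medskip

At $x_k$, inequality \eqref{three} controls the component $f_{i_k}$ directly. The other $N-1$ components are controlled by the affine functions
\[
 b_{k,i}(y)=\frac1\tau\langle P_ix_k-x_k,y-P_ix_k\rangle+L\|P_ix_k-x_k\|,\qquad y\in\R^n .
\]

\begin{proposition}\label{pr:order}
Let $(i_k)$ be any sequence of indices, let $x_k=P_{i_k}x_{k-1}$, and put $\omega_k=\sum_{i\ne i_k}(b_{k,i}-b_{k,i_{k+1}})$. Then, for every $T\ge1$,
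\begin{equation}\label{order}
 \frac1T\sum_{k=1}^Tf(x_k)-f^*\le\Er\,\tau L^2+\frac{N(R+\tau L)^2}{2\tau T}+\frac1T\sum_{k=1}^T\omega_k(x^*).
\end{equation}
\end{proposition}

\begin{proof}
Put $d_k=\|x_k-x_{k-1}\|$ and $a_k=(R_{k-1}^2-R_k^2-d_k^2)/(2\tau)$. By \eqref{three}, $f_{i_k}(x_k)-f_{i_k}(x^*)\le a_k$. By \eqref{pc} and Lipschitz continuity, $f_i(x_k)-f_i(x^*)\le b_{k,i}(x^*)$ for every $i$. Since $b_{k,i_{k+1}}(x^*)=a_{k+1}+Ld_{k+1}$, we get
\[
 f(x_k)-f^*\le a_k+(N-1)(a_{k+1}+Ld_{k+1})+\omega_k(x^*).
\]
Both $R^2+d_{T+1}^2$ and $R_1^2$ are at most $(R+\tau L)^2$. So each of the sums $\sum_{k=1}^Ta_k$ and $\sum_{k=1}^Ta_{k+1}$ is at most $\big((R+\tau L)^2-\sum_{k=1}^Td_{k+1}^2\big)/(2\tau)$. The result now follows from
\begin{equation}\label{quad}
 (N-1)Ld_{k+1}-\frac{N}{2\tau}d_{k+1}^2\le\frac{(N-1)^2}{2N}\tau L^2 .
\end{equation}
\end{proof}

\begin{theorem}\label{th:ran}
For every $T\ge1$, Method 2 satisfies
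\[
 \mathbb E\Big[\frac1T\sum_{k=1}^Tf(x_k)\Big]-f^*\le\Er\,\tau L^2+\frac{N(R+\tau L)^2}{2\tau T}.
\]
Moreover, $\inf_kf(x_k)\le f^*+\Er\,\tau L^2$ almost surely.
\end{theorem}

\begin{proof}
Given $i_1,\dots,i_k$, the variable $\omega_k(x^*)$ has mean zero, so the first claim follows from \eqref{order}. Apply it to the method restarted at $x_{m-1}$ with first index $i_m$, and let $T\to\infty$. This gives $\mathbb E[\,\inf_kf(x_k)\mid i_1,\dots,i_m]\le f^*+\Er\,\tau L^2$. The variable $\inf_kf(x_k)$ is bounded, so these conditional expectations converge to it almost surely as $m\to\infty$.
\end{proof}

\begin{remark}
If $K$ is compact, the almost sure bound also holds for independent sampling, that is, for the stochastic method of \cite{BLT} with constant stepsize. Indeed, given $\epsilon>0$, Theorem~\ref{th:ran} provides a length $T$ such that, from any point of $K$, some word of $T$ indices visits $\{f\le f^*+\Er\tau L^2+\epsilon\}$. Each block of $T$ draws spells such a word with conditional probability at least $N^{-T}$.
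\end{remark}

\begin{remark}\label{re:det}
Randomness can be removed in the manner of Blackwell \cite{Blackwell}. Fix $T$ and set $y_1=x_0$. Let $i_{k+1}$ maximize $b_{k,i}(y_k)$ over $i\ne i_k$, and set
\[
 \xi_k=\frac1{N-1}\sum_{i\ne i_k}P_ix_k-x_{k+1},\qquad y_{k+1}=y_k+\frac{\xi_k}{\sqrt T}.
\]
Then $\omega_k(y_k)\le0$ and $\nabla\omega_k=(N-1)\xi_k/\tau$, with $\|\xi_k\|\le2\tau L$. Expanding $\|y_{k+1}-x^*\|^2$ and summing gives $\sum_{k\le T}\langle\xi_k,x^*-y_k\rangle\le\frac12\sqrt T(R^2+4\tau^2L^2)$. So the last term of \eqref{order} is at most $(N-1)(R^2+4\tau^2L^2)/(2\tau\sqrt T)$.
\end{remark}

\subsection{Averaged Version}

When $K$ is convex, proximal steps can also be taken from convex combinations of earlier points.

\paragraph{Method 3 (Leave-one-out version).} Set $p_i^0=x_0$ for all $i$. For $k\ge0$, set
\[
 p_i^{k+1}=P_i\Big(\frac1{N-1}\sum_{j\ne i}p_j^k\Big),\quad i=1,\dots,N,\qquad x_{k+1}=\frac1N\sum_{i=1}^Np_i^{k+1}.
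\]

This is the Jacobi iteration for the classical quadratic penalty function $\sum_if_i(p_i)+\frac1{2\beta(N-1)}\sum_{i<j}\|p_i-p_j\|^2$. For $N=2$ we have $\Ea=\Er$, so Method~2 already gives the bound below.

\begin{theorem}\label{th:av}
Let $K$ be convex and $N\ge3$. For every $T\ge1$, Method 3 satisfies
\[
 \frac1T\sum_{k=1}^Tf(x_k)-f^*\le\Ea\,\tau L^2+\frac{N(R+\tau L)^2}{2\tau T}.
\]
\end{theorem}

\begin{proof}
Put $\nu=1/(N-1)$, $G_k=\sum_if_i(p_i^k)$, $v_i^k=p_i^k-x_k$ and $v^k=(v_i^k)_i\in\R^{nN}$. Then $\sum_iv_i^k=0$, and $P_i$ is applied at the point $x_k-\nu v_i^k\in K$. Summing \eqref{pc} over $i$ with $x=x^*$ gives
\begin{align*}
 \tau(G_{k+1}-f^*)&\le N\langle x_{k+1}-x_k,x^*-x_{k+1}\rangle-\langle v^{k+1}+\nu v^k,v^{k+1}\rangle\\
 &\le\frac N2(R_k^2-R_{k+1}^2)-(1+\nu)\|v^{k+1}\|^2\\
 &\qquad+\frac\nu2\big(\|v^{k+1}\|^2-\|v^k\|^2+\|v^{k+1}-v^k\|^2\big).
\end{align*}
Summing it with $x=p_i^k$ instead gives
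\begin{align*}
 \tau(G_{k+1}-G_k)&\le-N\|x_{k+1}-x_k\|^2-\langle v^{k+1}+\nu v^k,v^{k+1}-v^k\rangle\\
 &\le-\frac{1+\nu}2\big(\|v^{k+1}\|^2-\|v^k\|^2\big)-\frac{1-\nu}2\|v^{k+1}-v^k\|^2 .
\end{align*}
We add these inequalities and use $\nu\le1/2$. With $V_k=\frac N2R_k^2+\frac12\|v^k\|^2+\tau(G_k-f^*)$, the result is
\[
 \tau(G_{k+1}-f^*)+(1+\nu)\|v^{k+1}\|^2\le V_k-V_{k+1}.
\]
By Lipschitz continuity, $f(x_k)\le G_k+\sqrt NL\|v^k\|$. Moreover, $\sqrt NLs-(1+\nu)s^2/\tau\le\Ea\tau L^2$ for all $s$. Hence
\[
 f(x_{k+1})-f^*\le\Ea\,\tau L^2+(V_k-V_{k+1})/\tau .
\]
Finally, $V_0\le\frac N2R^2+N\tau LR$ and $V_T\ge\frac12\|v^T\|^2-\tau\sqrt NL\|v^T\|\ge-\frac N2\tau^2L^2$. Summing over $k<T$ completes the proof.
\end{proof}

\section{Worst-Case Instances}\label{sec:05}

Fix $N$, $L$, $\beta$, $\alpha$ and $\epsilon>0$. One family of functions serves for both $\Er$ and $\Ea$. For $r>0$, let $q_i=re_i$, where $e_1,\dots,e_N$ is the standard basis of $\R^N$, and let $\Delta$ be the convex hull of $0,q_1,\dots,q_N$. We distinguish two cases:
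\begin{align*}
 &\text{Case I:}&E&=\Er,&U&=\{q_1,\dots,q_N\},&\mu&=\sqrt2\,(N-1);\\
 &\text{Case II:}&E&=\Ea,&U&=\Delta,&\mu&=\sqrt{N(N-1)}.
\end{align*}
In both cases $E=\mu^2/(4N)$, and $\sum_i\|u-q_i\|\ge\mu r$ for $u\in U$. In Case II the latter holds because this convex function of $u$ has zero gradient at the centroid of $q_1,\dots,q_N$, where it equals $\mu r$.

Choose rational numbers $\kappa\in(0,1)$ and $r>0$ such that
\begin{equation}\label{choice}
 \sqrt2\,r<\kappa\tau L,\qquad \kappa L\mu r-\frac{Nr^2}{\kappa\tau}>E\tau L^2-\epsilon .
\end{equation}
This is possible because both strict inequalities hold at $\kappa=1$, $r=\mu\tau L/(2N)$. Define
\[
 \sigma_i(u)=\max_{v\in\Delta}\langle v-q_i,u-q_i\rangle,\qquad u\in\R^N .
\]
The function $\sigma_i$ is convex, nonnegative and $\sqrt2\,r$-Lipschitz, and $\sigma_i(u)=\|u-q_i\|^2$ at the vertices $u$ of $\Delta$. With $q_0=q_N$, we also have $\sum_i\sigma_i(u)\ge\sum_i\langle q_{i-1}-q_i,u-q_i\rangle=Nr^2$.

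Given a function $\psi$ on a set $W\subseteq\R^m$ with Lipschitz constant at most $(1-\kappa)/r$, put
\begin{equation}\label{family}
 f_i(u,w)=\max\Big\{\frac{\sigma_i(u)}{\kappa\tau},\ \kappa L\big(\|u-q_i\|-r\psi(w)\big)\Big\}.
\end{equation}
These functions are $L$-Lipschitz on $\R^N\times W$. Their sum $f$ is at least $Nr^2/(\kappa\tau)$, with equality at $(0,w)$ whenever $\psi(w)=1$. If the feasible set contains such a point, \eqref{choice} gives
\begin{equation}\label{gap}
 u\in U,\quad\psi(w)=0\quad\Longrightarrow\quad f(u,w)-f^*>E\tau L^2-\epsilon .
\end{equation}

\subsection{Convex Components}

\begin{theorem}\label{th:sharp}
Let $\alpha=1$. Each of the following statements holds for some point $x_0$ and some convex $L$-Lipschitz functions $f_1,\dots,f_N$ on $K=\R^n$ whose sum has a minimizer.
\begin{itemize}
\item[$(a)$] With $n=3$, every iterate $x$ of Method 1 satisfies $f(x)-f^*>\Ec\beta L^2-\epsilon$.
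\item[$(b)$] With $n=N+1$, every point $x$ obtained from $x_0$ by applying operators $\px_{\beta'f_i}$ with $\beta'\ge\beta$, in any order, satisfies $f(x)-f^*>\Er\beta L^2-\epsilon$.
\item[$(c)$] With $n=N+1$, every point $x$ obtained from $x_0$ by these operators and by convex combinations satisfies $f(x)-f^*>\Ea\beta L^2-\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Let $t$ attain the maximum in \eqref{constants}. Let $y_1,\dots,y_N=y_0$ be the vertices of a regular polygon in $\R^2$ with side $s=t\beta L$ (a segment if $N=2$). For $\lambda\in(0,1)$ and $(u,w)\in\R^2\times\R$, put
\[
 f_i(u,w)=\max\Big\{\frac1\beta\langle y_{i-1}-y_i,u-y_i\rangle,\ \lambda L\|u-y_i\|-(1-\lambda)Lw\Big\}.
\]
This function is convex and $L$-Lipschitz. The first term is an affine minorant that touches $f_i$ at $(y_i,0)$, so $P_i(y_{i-1},0)=(y_i,0)$. From $x_0=(y_0,0)$, Method 1 therefore runs around the polygon, where $f\ge\lambda Lc_Ns$ by the equality case of Lemma~\ref{le:polygon}.

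The affine minorants add up to the constant $Ns^2/(2\beta)$, and $f(0,w)$ equals this constant for large $w$. So the error is at least $(\lambda c_Nt-Nt^2/2)\beta L^2$, and it suffices to take $\lambda$ close to $1$.

$(b)$, $(c)$ Use \eqref{family} in Cases I and II respectively, with $W=\R$ and $\psi(w)=(1-\kappa)w/r$. The $f_i$ are convex and $f_i(q_i,0)=0$. For $v\in\Delta$ and $\beta'\ge\beta$,
\[
 f_i(u,w)\ge\sigma_i(u)/\beta'\ge\langle v-q_i,u-q_i\rangle/\beta',
\]
so $\px_{\beta'f_i}(v,0)=(q_i,0)$. Starting from $x_0=(q_1,0)$, the permitted operations never leave $U\times\{0\}$, and \eqref{gap} applies.
\end{proof}

\begin{remark}
The last identity in the proof of Lemma~\ref{le:polygon} shows that $c_N=N-1$ for $N\le3$ and $c_N>N-1$ for $N\ge4$. Hence the cyclic order is an optimal order if and only if $N\le3$.
\end{remark}

\subsection{Prox-Convex Components}

In Theorem~\ref{th:sharp}, a better algorithm would simply increase $w$. Prox-convexity, however, puts no restriction on the shape of $\psi$.

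\begin{proposition}\label{pr:instance}
Let $W$ be compact and convex, let $\psi$ take values in $[0,1]$, and put
\[
 K=(U\times W)\cup\big(\{0\}\times\psi^{-1}(1)\big).
\]
Assume $\alpha\ge1/2$ in Case I and $\alpha\ge1$ in Case II. Then the functions \eqref{family} are $(\beta,\alpha)$-prox-convex on the compact set $K$, with $P_i(v,w)=(q_i,w)$. In Case II, $K=\Delta\times W$ is convex.
\end{proposition}

\begin{proof}
Let $z=(v,w)$ and $x=(u,w')$ be points of $K$, and let $p=(q_i,w)$. Then $p\in K$, $f_i(p)=0$ and
\[
 \langle z-p,x-p\rangle=\langle v-q_i,u-q_i\rangle\le\sigma_i(u)\le\tau f_i(x),
\]
which is \eqref{pc}. It remains to show that $p$ is the only proximal point. We have
\[
 \beta f_i(x)+\frac{\|x-z\|^2-\|p-z\|^2}2\ge\Big(\frac\alpha\kappa-1\Big)\sigma_i(u)+\frac12\|x-p\|^2 .
\]
If $\alpha\ge1$, the right-hand side is positive for $x\ne p$. In Case I it is positive as well, because $\alpha/\kappa>1/2$ and $0\le\sigma_i(u)=\|u-q_i\|^2\le\|x-p\|^2$.
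\end{proof}

Fix a radius $\varrho\ge2\beta L$. A \emph{local query} at $z\in\R^n$ returns the set $K\cap\mathbb B(z,\varrho)$ and the restrictions of all the $f_i$ to it. At $z\in K$ it reveals all values, derivatives and proximal points, since comparing $P_iz$ with $z$ in the proximal subproblem gives $\|P_iz-z\|\le2\beta L$.

By Section~\ref{sec:04}, the accuracy $E\tau L^2+\epsilon$ is reached deterministically with a number of proximal steps and function evaluations that is polynomial in $R$ and $1/\epsilon$, and independent of $n$. We now change the sign of $\epsilon$. Part $(b)$ below uses the standard device of hiding the minimizer in a small region \cite{NY}.

\begin{theorem}\label{th:hard}
Let $L,\beta,\alpha$ be rational. Consider either compact sets $K$, with $\alpha\ge1/2$ and $E=\Er$, or compact convex sets $K$, with $\alpha\ge1$ and $E=\Ea$. Given $L$-Lipschitz $(\beta,\alpha)$-prox-convex functions $f_1,\dots,f_N$ on $K$ and a point of $K$, consider the task of finding
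\begin{equation}\label{task}
 x\in K\quad\text{with}\quad f(x)\le f^*+E\tau L^2-\epsilon .
\end{equation}
\begin{itemize}
\item[$(a)$] The task is NP-hard, even when $K$ has diameter $O(\sqrt n)$ and the functions $f_i$, the operators $P_i$ and membership in $K$ are computable in polynomial time.
\item[$(b)$] Let $n=N+m$. For every randomized algorithm that makes at most $Q$ local queries, there is an instance on which it succeeds with probability at most $(Q+1)e^{-m/32}$. The diameter of $K$ is bounded independently of $m$ and $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Proposition~\ref{pr:instance}, with $(q_1,0)$ as the given point.

$(a)$ Take a Boolean formula in conjunctive normal form with $m$ variables. Let $M=r/(1-\kappa)$ and $W=[-M,M]^m$. For a literal $\ell$, let $\ell(w)=w_j$ if $\ell$ is the $j$th variable, and $\ell(w)=-w_j$ if $\ell$ is its negation. Put
\[
 \psi(w)=\frac1M\max\Big\{0,\ \min_{\text{clauses }C}\ \max_{\ell\in C}\ell(w)\Big\}.
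\]
This function is $1/M$-Lipschitz with values in $[0,1]$, and all the data are given by explicit formulas of polynomial size.

If the formula is satisfiable, then $\psi=1$ at a vertex of $W$. A point $(u,w)\in K$ with $\psi(w)=0$ has $u\in U$. So by \eqref{gap}, every solution $(u,w)$ of \eqref{task} has $\psi(w)>0$, and the signs of $w$ form a satisfying assignment. Testing the signs of the output thus decides satisfiability.

$(b)$ Let $M=\max\{2r/(1-\kappa),4\varrho\}$ and $W=\mathbb B(0,M)\subseteq\R^m$. For $a$ uniformly distributed in $\{\pm m^{-1/2}\}^m$, put
\[
 \psi_a(w)=\max\{0,\ 2\langle a,w\rangle/M-1\}.
\]
This function is $2/M$-Lipschitz with values in $[0,1]$, and $\psi_a(Ma)=1$.

Fix the random choices of the algorithm and run it on the instance with $\psi\equiv0$. We may assume that it makes $Q$ queries $z_1,\dots,z_Q$, and we call its output $z_{Q+1}$. Let $w_j$ be the projection onto $W$ of the last $m$ coordinates of $z_j$. These points do not depend on $a$. By Hoeffding's inequality, $\mathbb P(\langle a,w_j\rangle>M/4)\le e^{-m/32}$ for each $j$.

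Suppose that $\langle a,w_j\rangle\le M/4$ for all $j\le Q+1$. Every point $(u,w)\in\mathbb B(z_j,\varrho)$ with $w\in W$ has $\|w-w_j\|\le\varrho\le M/4$, and hence $\psi_a(w)=0$. The instance built from $\psi_a$ therefore gives the same answers and leads to the same output. That output is either infeasible or violates \eqref{task}, by \eqref{gap}. So the success probability, averaged over $a$, is at most $(Q+1)e^{-m/32}$, and the same bound holds for some $a$.
\end{proof}

\begin{remark}
In the convex case, $K$ is the product of a simplex with a cube or a ball, so all the difficulty lies in the objective. In the general case, the shape of $K$ contributes too.

Some lower bound on $\alpha$ is needed in Theorem~\ref{th:hard}. Since $d_{k+1}\le2\beta L$, the left-hand side of \eqref{quad} is at most $2(N-1)\beta L^2$, whatever $\alpha$ is. On the other hand, the instances built for $\alpha=1$ satisfy $f_i\ge0=f_i(P_iz)$, so they remain prox-convex for every smaller $\alpha$. For all $\alpha\le1$, the best efficiently attainable accuracy thus lies between $(N-1)\beta L^2/4$ and $2(N-1)\beta L^2$.
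\end{remark}

\section{Conclusions}\label{sec:06}

Lipschitz prox-convex functions go beyond restrictions of convex ones only at stepsizes bounded away from zero. On convex sets, they need more than one proximal step only when $\alpha=1$. For this value, we determined the exact worst-case error of the cyclic order and of the best order. A random order without immediate repetitions is optimal among all efficient algorithms on general closed sets, and leave-one-out averaging is optimal on convex sets.

We have not determined the exact attainable accuracy for $\alpha<1/2$ on closed sets, or for $\alpha<1$ on convex sets. The exact error of the cyclic order for $\alpha\ne1$, and that of orders whose permutation changes from one cycle to the next, also remain open.

\begin{thebibliography}{99}\small

\bibitem{AD} H. Asi, J.C. Duchi, Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity, \emph{SIAM J. Optim.} 29 (2019), 2257--2290.

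\bibitem{Assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{Bacak} M. Ba\v{c}\'ak, Computing medians and means in Hadamard spaces, \emph{SIAM J. Optim.} 24 (2014), 1542--1566.

\bibitem{Bertsekas} D.P. Bertsekas, Incremental proximal methods for large scale convex optimization, \emph{Math. Program.} 129 (2011), 163--195.

\bibitem{Blackwell} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.

\bibitem{BLT} J. de Brito, F. Lara, T.V. Thang, Splitting proximal point algorithms for the sum of prox-convex functions, arXiv:2601.06970 (2026).

\bibitem{CD} X. Cai, J. Diakonikolas, Last iterate convergence of incremental methods and applications in continual learning, arXiv:2403.06873 (2024).

\bibitem{CC} T. Cesari, R. Colomboni, Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes, arXiv:2612.11644 (2026).

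\bibitem{GL} S.-M. Grad, F. Lara, An extension of the proximal point algorithm beyond convexity, \emph{J. Global Optim.} 82 (2022), 313--329.

\bibitem{GN} R. Gribonval, M. Nikolova, A characterization of proximity operators, \emph{J. Math. Imaging Vision} 62 (2020), 773--789.

\bibitem{LM} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{Luko} G. L\"uk\H{o}, On the mean length of the chords of a closed curve, \emph{Israel J. Math.} 4 (1966), 23--32.

\bibitem{LWY} H. Luo, X. Wang, X. Yang, Various notions of nonexpansiveness coincide for proximal mappings of functions, \emph{SIAM J. Optim.} 34 (2024), 642--653.

\bibitem{NB} A. Nedi\'c, D.P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, \emph{SIAM J. Optim.} 12 (2001), 109--138.

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

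\bibitem{VFA} K.K.T. Vaidyan, M.P. Friedlander, A. Alacaoglu, Convergence rate of the last iterate of stochastic proximal algorithms, arXiv:2602.05489 (2026).

\bibitem{Wang} M. Wang, Faster to the wrong answer: the price of local updates in federated optimization, arXiv:2611.24057 (2026).

\bibitem{Whitney} H. Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} 1 (1935), 514--517.

\bibitem{Yu} Y. Yu, Better approximation and faster algorithm using the proximal average, \emph{Adv. Neural Inf. Process. Syst.} 26 (2013).

\end{thebibliography}

\end{document}
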